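\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{defi}[thm]{Definition}
\newtheorem{rek}[thm]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\Sine}{\mathrm{Sine}_1}
\newcommand{\eps}{\varepsilon}
\numberwithin{equation}{section}

\begin{document}

\title[Local Statistics of Weighted, Structured Ensembles]{Limiting Measures and Local Eigenvalue Statistics of Weighted, Structured Matrix Ensembles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Structured random matrices, such as Toeplitz and circulant matrices, have spectra unlike those of matrices with independent entries. Beckwith, Luo, Miller, Shen and Triantafillou connected the two by changing the sign of each entry with probability $1-p$. When each random variable occurs $o(N)$ times in a row, they found the semi-circle at $p=1/2$, and for other $p$ they decided whether the limit has bounded support. Assuming only a second moment, we give a necessary and sufficient condition, weaker than theirs, for the signed spectral measure to be asymptotic for all $p$ to the free convolution of the dilated unsigned measure with a semi-circle.

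We then pass to individual eigenvalues. Suppose all moments are finite, each variable occurs at most $N^{1-\beta}$ times in a row, and the unsigned measures converge almost surely. For every pattern and every fixed $p\in[1/2,1)$ we prove a local law, eigenvector delocalization, and GOE statistics at each energy where the limiting density is positive. If the unsigned matrices themselves obey a local law, the statistics are GOE for $1-p\ge N^{-1+c}$ and are unchanged for $1-p\le N^{-1-c}$. We verify this hypothesis for Gaussian circulant matrices and, away from zero, for Gaussian palindromic Toeplitz matrices.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

\subsection{Background}

Since the work of Wigner and Dyson, two questions have been asked of each random matrix ensemble: what is the density of its eigenvalues, and how are neighboring eigenvalues spaced? For real symmetric matrices with independent, identically distributed entries the answers are the semi-circle and the statistics of the Gaussian Orthogonal Ensemble (GOE); see \cite{EY}. Forcing entries to repeat changes the picture. The Toeplitz and Hankel ensembles have limiting measures of unbounded support \cite{BDJ,HM}, the palindromic Toeplitz and circulant ensembles have a Gaussian limit \cite{MMS}, and the Toeplitz spacings computed in \cite{HM} do not resemble those of the GOE.

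Beckwith, Luo, Miller, Shen and Triantafillou \cite{BLMST} weakened the structure by attaching independent signs to the entries, each positive with probability $p$. Their main theorem assumes that the unsigned ensemble has a limiting measure and that no variable occurs more than $o(N)$ times in a row. It says that the signed limit is the semi-circle for $p=1/2$, and that for $p>1/2$ its support is bounded exactly when the unsigned support is.

Several related results concern the limiting measure. Bose and Mukherjee \cite{BM} treat $p=1/2$ with finite variance, for a class of patterns with boundedly many repetitions in a row. Friesen and L\"owe \cite{FL} and Schubert \cite{Sch} study matrices with independent, equicorrelated diagonals or skew-diagonals, which include the signed Toeplitz and Hankel matrices; their limits are free convolutions with a semi-circle. For the corresponding combinatorics of pairings see \cite{BB,BDJ}. Conditionally on the unsigned matrix the entries are independent, so general approximations by free models such as \cite{BvH} are also relevant, as is Chin's criterion for the semi-circle law in terms of row variances \cite{Ch}.

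We know of no earlier theorem on the local statistics of the signed ensembles. The nearest results concern a deterministic matrix plus noise. Bulk universality in \cite{EKS} requires a bounded mean and a lower bound on the variances. The local law of Cipolloni, Erd\H{o}s and Henheik \cite{CEH} allows an essentially arbitrary mean and coupling, with a Wigner matrix as the noise. In our setting the mean may have unbounded norm, the variances are functions of the mean and may vanish, and the noise becomes sparse as $p\to1$.

We use the following notation, and usually suppress the dependence on $N$.

\begin{itemize}
\item Structured ensemble: $a_{ij}=b_{L(i,j)}$, where $L=L_N$ is any symmetric function on $\{1,\dots,N\}^2$ and the $b_\alpha$ are independent copies of a fixed real random variable $b$ with $\E b^2=1$. We set $V=(a_{ij}/\sqrt N)$. The matrices for different $N$ may be coupled in any way.

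\item Repetitions: $\Delta_N$ is the largest number of times one label occurs in one row, and
\[
\kappa_N=N^{-3}\,\#\{(i,j,k):L(i,j)=L(i,k)\}\ \le\ \Delta_N/N .
\]

\item Signed ensemble: $\mathcal E=(\epsilon_{ij})$ is symmetric, with independent entries for $i\le j$ equal to $1$ with probability $p\in[1/2,1]$ and to $-1$ otherwise. The sign matrices are independent of each other and of the $V$'s. With $\circ$ the entrywise product, we set
\[
H=V\circ\mathcal E,\qquad \theta=2p-1,\qquad t=1-\theta^2=4p(1-p).
\]

\item Spectral measures: $\mu_B=N^{-1}\sum_k\delta_{\lambda_k(B)}$ and $\langle B\rangle=N^{-1}\Tr B$. For $z$ in the upper half-plane $\C^+$ we write $m_\nu(z)=\int(x-z)^{-1}d\nu(x)$ and $m_B=m_{\mu_B}$. The L\'evy distance is $d$, and $D_\theta\nu$ is the image of $\nu$ under $x\mapsto\theta x$.

\item Free convolution: $\sigma_t$ is the semi-circle law of variance $t$. The transform $m_{\nu\boxplus\sigma_t}(z)$ is the unique solution $u\in\C^+$ of
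\begin{equation}\label{eq:pastur}
u=m_\nu(z+tu).
\end{equation}
The measure $\nu\boxplus\sigma_t$ is weakly continuous in $\nu$. For $t>0$ its transform extends continuously to $\R$, so it has a continuous density \cite{Bi,Pa}.

\item Local statistics: an open interval $I$ is a \emph{bulk interval} of $\nu$ if $m_\nu$ extends continuously to $\C^+\cup I$ and $\rho=\pi^{-1}\im m_\nu$ is positive on $I$. For $E\in I$ the \emph{local process} of $B$ is
\[
\Xi_E(B)=\sum_k\delta_{N\rho(E)(\lambda_k(B)-E)} .
\]
Its limit for the GOE is denoted $\Sine$. Point processes converge in distribution for the vague topology.
\end{itemize}

\subsection{Results}

Our local results use a quantitative form of the hypothesis of \cite{BLMST}:
\begin{equation}\tag{P}\label{P}
\text{all moments of $b$ are finite, and $\Delta_N\le N^{1-\beta}$ for some $\beta>0$ and all large $N$.}
\end{equation}
The bound on $\Delta_N$ holds for Toeplitz, Hankel and circulant matrices, and for highly palindromic Toeplitz matrices of fixed degree. We begin with the global theorem, where the exact condition can be found.

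\begin{thm}\label{thm:global}
For any structured ensemble the following are equivalent.
\begin{enumerate}
\item Either $\kappa_N\to0$, or $|b|=1$ almost surely.
\item For every sequence $p=p_N$ in $[1/2,1]$, $d(\mu_H,\ \mu_{\theta V}\boxplus\sigma_t)\to0$ in probability.
\item For $p=1/2$, $\mu_H\to\sigma_1$ in probability.
\end{enumerate}
Under \eqref{P} the convergence in (2) is almost sure.
\end{thm}

\begin{cor}\label{cor:limit}
Assume condition (1) and fix $p$. If $\mu_V$ converges in probability to a non-random probability measure $\mu$, then $\mu_H$ converges in probability to
\begin{equation}
\mu_p=(D_{2p-1}\mu)\boxplus\sigma_{4p(1-p)} .
\end{equation}
The quantiles of $\mu_p$ and $D_\theta\mu$ differ by at most $2\sqrt t$. In particular, for $p>1/2$ the support of $\mu_p$ is bounded if and only if that of $\mu$ is. Conversely, if $p>1/2$ and $\mu_H$ converges in probability to a non-random probability measure, then so does $\mu_V$.
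\end{cor}

The block and ``right angle'' families excluded in \cite{BLMST} have $\kappa_N\to1/2$ and $\kappa_N\to1/3$. Thus they obey the semi-circle law at $p=1/2$ exactly when $|b|=1$.

Our main result carries the convergence down to the spacing between eigenvalues.

\begin{thm}\label{thm:local}
Assume \eqref{P}, and that $\mu_V$ converges almost surely to a non-random probability measure $\mu$. Fix $p\in[1/2,1)$, and let $I$ be an open interval on which the density of $\mu_p$ is positive. Let $I'\subset I$ be a compact interval and let $\eps>0$.
\begin{enumerate}
\item Almost surely $\mu_H(\mathcal J)=(1+o(1))\mu_p(\mathcal J)$, uniformly over intervals $\mathcal J\subset I'$ of length at least $N^{-1+\eps}$.
\item Almost surely, for large $N$, every unit eigenvector of $H$ with eigenvalue in $I'$ has all coordinates at most $N^{-1/2+\eps}$ in absolute value.
\item For every $E\in I$, $\Xi_E(H)$ converges to $\Sine$. This also holds conditionally on almost every realization of the unsigned matrices.
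\end{enumerate}
\end{thm}

So any fixed positive proportion of sign changes, up to one half, produces GOE statistics. To find how few changes suffice, we need information about the unsigned matrix on small scales.

\begin{defi}[Regularity]
Let $I$ be a bulk interval of $\nu$ and put $\Omega=I+\ii[0,\infty)$. A sequence of real symmetric matrices $B$ is \textbf{$(\nu,I)$-regular down to $\eta_*$} if for each compact $\mathcal D\subset\Omega$ there is a $K$ such that, for large $N$ and uniformly over $z\in\mathcal D$ with $\im z\ge\eta_*$,
\begin{equation}\label{eq:reg}
\max_{k,l}|(B-z)^{-1}_{kl}|\le K,\qquad \min_k\im(B-z)^{-1}_{kk}\ge K^{-1},\qquad m_B(z)=m_\nu(z)+o(1).
\end{equation}
It is \textbf{fully regular} if this holds with $\eta_*=N^{-1+\eps}$ for every $\eps>0$.
\end{defi}

\begin{thm}\label{thm:threshold}
Assume \eqref{P}, and that $V$ is almost surely fully $(\mu,I)$-regular. Fix $E\in I$ and $c>0$, and let $p=p_N\to1$.
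\begin{enumerate}
\item If $1-p\ge N^{-1+c}$, then $\Xi_E(H)$ converges to $\Sine$.
\item If $1-p\le N^{-1-c}$, then $\int f\,d\Xi_E(H)-\int f\,d\Xi_E(V)\to0$ in probability for all $f\in C_c^\infty(\R)$.
\end{enumerate}
\end{thm}

\begin{cor}\label{cor:circ}
Let $b$ and $\mu$ be standard Gaussian, and let $1-p=N^{-a}$ with $a>0$.
\begin{enumerate}
\item For symmetric circulant matrices and any $E\in\R$, $\Xi_E(H)$ converges to $\Sine$ if $a<1$. If $a>1$, it converges to a Poisson process of intensity $1/2$ with every point doubled.
\item For singly palindromic Toeplitz matrices and any $E\ne0$, $\Xi_E(H)$ converges to $\Sine$ if $a<1$, and does not if $a>1$.
\end{enumerate}
\end{cor}

The local proofs rest on the fact that a product of independent random signs is again a random sign. We may therefore apply the signs in several rounds, and the squares of the entries are the same in each round. A crude estimate for one round gains a small power of $N$ in scale, and boundedly many rounds reach $N^{-1+\eps}$. Descending through scales while adding noise is in the spirit of the characteristic flow and zigzag methods (see \cite{CEH} and its references), though here no Gaussian component is added or removed during the descent. The passage from a local law to universality follows the three-step strategy described in \cite{EY}, with the theorem of Landon, Sosoe and Yau \cite{LSY} as its dynamical input. In the comparison step, a spectral gap of the variance matrix replaces a lower bound on the variances. The threshold $1/N$ is the one known for additive Gaussian noise \cite{LSY,vSW}.

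We collect resolvent estimates in \S\ref{sec:prelim} and prove Theorem \ref{thm:global} in \S\ref{sec:global}. The descent is carried out in \S\ref{sec:descent}, and Theorems \ref{thm:local} and \ref{thm:threshold} are proved in \S\ref{sec:stats}. Corollary \ref{cor:circ} is proved in Appendix \ref{app}.

\section{Resolvent Preliminaries}\label{sec:prelim}

Inequalities are asserted for large $N$, and $\eta$ always means $\im z$. An event has \emph{overwhelming probability} if it fails with probability $O(N^{-D})$ for every $D$. We write $Y\prec Z$ if, for every $\eps>0$, $|Y|\le N^\eps Z$ with overwhelming probability. When $|Y|\le N^C$ and $Z\ge N^{-C}$ is deterministic, this is equivalent to $\|Y\|_{L^r}\prec Z$ for every fixed $r$. An estimate proved for every sequence of deterministic parameters is uniform in them, as one sees by taking the worst choice for each $N$. We use $\|\cdot\|$ for Euclidean and operator norms, put $|v|_2=N^{-1/2}\|v\|$, and let $J$ be the matrix with all entries $1/N$.

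We quote two concentration inequalities. If $Y_\alpha$ are independent, centered, symmetric matrices of size at most $N$ with $\|Y_\alpha\|\le h$, then Bernstein's inequality \cite[Theorem 1.4]{Tr} gives
\begin{equation}\label{eq:bern}
\Big\|\sum Y_\alpha\Big\|\prec\Big\|\sum\E Y_\alpha^2\Big\|^{1/2}+h .
\end{equation}
Next, let $Z$ be a function of independent variables, let $Z^{(e)}$ be its value after resampling variable $e$, and let $\E'$ average over the new sample. By \cite[Theorem 2]{BBLM}, for $r\ge2$,
\begin{equation}\label{eq:es}
\|Z-\E Z\|_{L^r}\le C_r\Big\|\Big(\sum_e\E'|Z-Z^{(e)}|^2\Big)^{1/2}\Big\|_{L^r}.
\end{equation}

Let $U=U^{ij}$ have ones in positions $(i,j)$ and $(j,i)$ and zeros elsewhere, and let $\partial_{ij}$ be the derivative in that direction.

\begin{lem}\label{lem:basic}
Let $G$ be the resolvent of a real symmetric matrix at $z$, and let $\Gamma=\max_{k,l}|G_{kl}|$.
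\begin{enumerate}
\item We have $\|Ge_k\|^2=\im G_{kk}/\eta$. Both $\eta\im G_{kk}$ and $\eta\Gamma$ are non-decreasing in $\eta$.
\item If $8\omega\Gamma\le1$ and $\widetilde G$ is the resolvent after adding $xU^{ij}$ with $|x|\le2\omega$, then $\widetilde\Gamma\le2\Gamma$ and $|\widetilde G_{il}|+|\widetilde G_{jl}|\le2(|G_{il}|+|G_{jl}|)$.
\item If $x$ is a centered random variable with $|x|\le\omega$, then
\[
|\E[xf(x)]-\E x^2\,\E f'(x)|\le2\omega\,\E x^2\sup_{[-\omega,\omega]}|f''| .
\]
\end{enumerate}
\end{lem}

\begin{proof}
The first two claims in (1) follow from the spectral theorem. The third, an observation from \cite{BKY}, follows from $|\partial_\eta G_{kl}|\le\|Ge_k\|\|Ge_l\|\le\Gamma/\eta$. For (2), the resolvent identity gives $|\widetilde G_{kl}|\le|G_{kl}|+2\omega\Gamma(|\widetilde G_{il}|+|\widetilde G_{jl}|)$. For (3), expand $f$ and $f'$ about $0$.
\end{proof}

\begin{defi}[Noise, flatness]
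A \textbf{noise of size $t\in[0,1]$ and profile $S$} is a real symmetric matrix $X$, with independent centered entries for $i\le j$, such that
\[
\E X_{ij}^2=tS_{ij},\qquad |X_{ij}|\le\omega,\qquad 0\le S_{ij}=S_{ji}\le\omega^2
\]
for a deterministic $\omega=N^{-1/2+o(1)}$. For $\delta\in(0,1)$, we call $S$ \textbf{$\delta$-flat} if $0\le S_{ij}\le N^{-1+o(1)}$, all row sums lie in $[1/2,2]$, and $\|S-J\|\le N^{-\delta}$.
\end{defi}

If $V$ is fixed and $V\circ V$ is flat, then
\begin{equation}\label{eq:split}
V\circ\mathcal E=\theta V+X,\qquad X_{ij}=V_{ij}(\epsilon_{ij}-\theta),
\end{equation}
where $X$ is a noise of size $t=1-\theta^2$ and profile $V\circ V$.

To study this profile we truncate at a level $M$. Put $S^M_{ij}=N^{-1}a_{ij}^2\mathbf 1_{|a_{ij}|\le M}$ and $s_M=\E[b^2\mathbf 1_{|b|\le M}]$. Let $P_\alpha$ be the $0$--$1$ matrix of positions with label $\alpha$, and let $w_{i\alpha}$ be the proportion of row $i$ with that label. Then
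\begin{equation}\label{eq:T}
S^M=s_MJ+T,\qquad T=\frac1N\sum_\alpha y_\alpha P_\alpha,\qquad \kappa_N=\frac1N\sum_{i,\alpha}w_{i\alpha}^2,
\end{equation}
where the $y_\alpha$ are independent, centered and bounded by $M^2$.

\begin{lem}\label{lem:flat}
Under \eqref{P}, $V\circ V$ is almost surely $(\beta/4)$-flat.
\end{lem}

\begin{proof}
By the moment assumption and Borel--Cantelli, $\max|a_{ij}|\le N^{o(1)}$ almost surely. Take $M=N^{\beta/10}$, so that eventually $V\circ V=S^M$ and $1-s_M\le1/N$. Bounding norms by row sums gives $\|P_\alpha\|\le\Delta_N$ and $\|\sum P_\alpha^2\|\le N\Delta_N$. Hence \eqref{eq:bern} gives $\|T\|\prec M^2(\Delta_N/N)^{1/2}\le N^{-3\beta/10}$. Its scalar case gives the same bound for each row sum $\sum_\alpha w_{i\alpha}y_\alpha$ of $T$. Apply Borel--Cantelli again.
\end{proof}

For the rest of this section $B$ is a deterministic real symmetric matrix, $X$ is a noise of size $t$ and profile $S$, and $G=(B+X-z)^{-1}$. Define the deterministic quantities
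\begin{equation}\label{eq:defs}
\begin{gathered}
g_j=\E G_{jj},\qquad u=\frac1N\sum_jg_j,\\
R=(B-z-t\diag(Sg))^{-1},\qquad Q=(B-z-tu)^{-1},\qquad \xi=u-\langle Q\rangle .
\end{gathered}
\end{equation}
Since $\im g_j>0$, both $R$ and $Q$ have norm at most $1/\eta$. Both equal their transposes.

\begin{lem}\label{lem:det}
We have
\begin{equation}\label{eq:RQ}
|(R_{kk}-Q_{kk})_k|_2\le t\,\|S-J\|\,|g|_2\max_k\|Re_k\|\|Qe_k\| .
\end{equation}
If $t|\xi|\le\eta/2$, then
\begin{equation}\label{eq:shift}
u=m_{\mu_B\boxplus\sigma_t}(z+t\xi)+\xi .
\end{equation}
\end{lem}

\begin{proof}
The resolvent identity gives $R_{kk}-Q_{kk}=t\sum_iR_{ki}Q_{ik}((S-J)g)_i$. The absolute row and column sums of the matrix $(R_{ki}Q_{ik})$, and hence its norm, are at most $\max_k\|Re_k\|\|Qe_k\|$. This proves \eqref{eq:RQ}. Next, $u-\xi=m_B(z+tu)$ lies in $\C^+$ and $z+tu=(z+t\xi)+t(u-\xi)$. So \eqref{eq:shift} follows from uniqueness in \eqref{eq:pastur}.
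\end{proof}

The next lemma uses the integration by parts method of \cite{KKP}. The exponents are not optimized, since any power saving will do.

\begin{lem}\label{lem:approx}
Let $N^{-1}\le\eta\le N$, and let $\Phi\in[1,N^{1/5}]$ be deterministic. Suppose
\[
t\le\Phi\eta,\qquad \Gamma=\max_{k,l}|G_{kl}|\prec\Phi,\qquad \max_k\im(B-z)^{-1}_{kk}\prec\Phi .
\]
Then $\|Re_k\|+\|Qe_k\|\prec\Phi^3\eta^{-1/2}$, and
\begin{equation}\label{eq:approx}
|G_{kl}-\E G_{kl}|+|\E G_{kl}-R_{kl}|\prec\Phi^8(N\eta)^{-1/4}.
\end{equation}
\end{lem}

\begin{proof}
We have $|g_j|\prec\Phi$, and the row sums and norm of $S$ are $\prec1$. Thus $\|t\diag(Sg)\|\prec\Phi^2\eta$. The identity $R=(1+tR\diag(Sg))(B-z)^{-1}$ and Lemma \ref{lem:basic}(1) give the bound on $\|Re_k\|$, and $Q$ is handled in the same way. Also $\|Ge_k\|^2\prec\Phi/\eta$. Lemma \ref{lem:basic}(2) applies with overwhelming probability. The complementary event is negligible, as all resolvents have norm at most $N$.

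We first bound the fluctuation. Resampling $X_{ij}$ adds $xU$ to the matrix, and $\widetilde G-G=-xGUG+x^2GU\widetilde GUG$. Hence
\[
|\widetilde G_{kl}-G_{kl}|\le|x|\big(|G_{ki}G_{jl}|+|G_{kj}G_{il}|\big)+C\omega^2\Gamma^2\big(|G_{ki}|+|G_{kj}|\big).
\]
Put $Y_{ij}=X_{ij}^2-tS_{ij}$, so that $\E'x^2=2tS_{ij}+Y_{ij}$. The sum in \eqref{eq:es} for $Z=G_{kl}$ is at most
\begin{equation}\label{eq:var}
C\sum_{i,j}(2tS_{ij}+Y_{ij})|G_{ki}|^2|G_{jl}|^2+CN\omega^4\Gamma^4\|Ge_k\|^2 .
\end{equation}
Since $|Y_{ij}|\le\omega^2$ and $\E Y_{ij}^2\le t\omega^4$, \eqref{eq:bern} gives $\|Y\|\prec(\sqrt{Nt}+1)/N$. Moreover $\sum_i|G_{ki}|^4\prec\Phi^3/\eta$. So \eqref{eq:var} is
\[
\prec\frac{t\Phi^2}{N\eta^2}+\frac{(\sqrt{Nt}+1)\Phi^3}{N\eta}+\frac{\Phi^5}{N\eta}\ \prec\ \Phi^5(N\eta)^{-1/2},
\]
and therefore $G_{kl}-\E G_{kl}\prec\Phi^3(N\eta)^{-1/4}$.

For the mean, the identity $G-R=-R(X+t\diag(Sg))G$ gives
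\[
\E G_{kl}-R_{kl}=-\sum_{i,j}R_{ki}\,\E\big[X_{ij}G_{jl}+tS_{ij}g_jG_{il}\big].
\]
Apply Lemma \ref{lem:basic}(3) to $X_{ij}$, conditionally on the other entries. We have
\[
\partial_{ij}G_{jl}=-G_{jj}G_{il}-\mathbf 1_{i\ne j}G_{ij}G_{jl}.
\]
By Lemma \ref{lem:basic}(2), the supremum of the second derivative is at most $C\Gamma^2(|G_{il}|+|G_{jl}|)$. We are left with the expectations of three sums, which Cauchy--Schwarz bounds as follows:
\begin{align*}
t\sum_{i,j}S_{ij}|R_{ki}||G_{jj}-g_j||G_{il}|&\prec t\cdot\Phi^3(N\eta)^{-1/4}\cdot\frac{\Phi^4}{\eta}\le\Phi^8(N\eta)^{-1/4},\\
t\sum_{i,j}S_{ij}|R_{ki}||G_{ij}||G_{jl}|&\prec\frac tN\cdot\frac{\sqrt N\,\Phi^3}{\sqrt\eta}\cdot\frac\Phi\eta\le\Phi^5(N\eta)^{-1/2},\\
t\omega^3\Gamma^2\sum_{i,j}|R_{ki}|(|G_{il}|+|G_{jl}|)&\prec\frac{t\Phi^2}{N^{3/2}}\cdot\frac{N\Phi^4}{\eta}\le\Phi^7N^{-1/2}.
\end{align*}
This proves \eqref{eq:approx}.
\end{proof}

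\section{Determining the Limiting Measure}\label{sec:global}

Fix $z\in\C^+$. Lemma \ref{lem:approx} applies to every $B$ with $\Phi=1+1/\eta$, and together with \eqref{eq:RQ} it gives $|\xi|\le N^{-1/5}+\eta^{-3}\|S-J\|$. Use \eqref{eq:shift} if $|\xi|\le\eta/2$, and the bound $1/\eta$ on Stieltjes transforms otherwise. We find that, with overwhelming probability,
\begin{equation}\label{eq:global}
|m_{B+X}(z)-m_{\mu_B\boxplus\sigma_t}(z)|\le C_z\big(N^{-1/5}+\|S-J\|\big).
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:global}]
\emph{(1) implies (2).} Suppose $\kappa_N\to0$, and choose $M\to\infty$ with $M\le\log N$ and $M^8\kappa_N\to0$. With $T$ as in \eqref{eq:T},
\[
\E\Tr T^4=N^{-4}\sum_{i,j,k,l}\E\big[y_{L(i,j)}y_{L(j,k)}y_{L(k,l)}y_{L(l,i)}\big].
\]
A term vanishes unless $L(i,j)$ equals one of the other three labels. Each of the two adjacent matches occurs for a proportion $\kappa_N$ of the indices. The opposite match occurs for a proportion $\sum_\alpha(N^{-1}\sum_iw_{i\alpha})^2\le\kappa_N$. Hence $\E\|T\|^4\le3M^8\kappa_N$, and $\|S^M-J\|\to0$ in probability. If instead $|b|=1$, we take $M=1$ and have $S^M=J$.

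Let $X^M_{ij}=X_{ij}\mathbf 1_{|a_{ij}|\le M}$, with $X$ as in \eqref{eq:split}. Given $V$, this is a noise of profile $S^M$, so \eqref{eq:global} applies to $\theta V+X^M$. Further,
\[
\E|m_H(z)-m_{\theta V+X^M}(z)|^2\le\eta^{-4}\,\E\langle(X-X^M)^2\rangle\le\eta^{-4}(1-s_M)\to0 .
\]
Thus the transforms of $\mu_H$ and $\mu_{\theta V}\boxplus\sigma_t$ differ by $o(1)$ in probability at each $z$. Both measures have expected second moment $1$. The measures with second moment at most $C$ form a weakly compact set, on which the values of the transform at the points $\ii(1+1/n)$ define the same uniform structure as $d$. This gives (2).

Under \eqref{P} no truncation is needed. Lemma \ref{lem:flat}, \eqref{eq:global} and Borel--Cantelli give almost sure convergence of the difference of the transforms, and both second moments are eventually at most $2$.

\emph{(2) implies (3).} Take $p=1/2$.

\emph{(3) implies (1).} Let $p=1/2$ and $H^M_{ij}=H_{ij}\mathbf 1_{|a_{ij}|\le M}$, with $M$ fixed. For $r\ge2$, let $\phi$ equal $x^4$ on $[-r,r]$ and continue along its tangent lines outside. The map $B\mapsto\langle\phi(B)\rangle$ is convex, and $H^M$ is the average of $H$ over the signs of the entries with $|a_{ij}|>M$. Therefore
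\[
\E\langle\phi(H^M)\rangle\le\E\langle\phi(H)\rangle\to\int\phi\,d\sigma_1=2 .
\]
The limit uses (3), the linear growth of $\phi$, and $\E\langle H^2\rangle=1$. Comparing the trace expansion with that of a matrix of unbiased signs gives $\E\langle(H^M)^6\rangle\le CM^6$. Since $x^4\le\phi(x)+x^6/r^2$, letting $r\to\infty$ shows $\limsup_N\E\langle(H^M)^4\rangle\le2$.

In the expansion of this fourth moment, every term is non-negative after averaging over the signs. Keeping the closed walks with $i_1=i_3$ or $i_2=i_4$, we get
\[
\E\langle(H^M)^4\rangle\ge\frac2N\sum_i\E\Big(\sum_jS^M_{ij}\Big)^2-\frac{M^4}N=2(s_M^2+v_M\kappa_N)-\frac{M^4}N,
\]
where $v_M=\operatorname{Var}(b^2\mathbf 1_{|b|\le M})$. Thus $v_M\limsup\kappa_N\le1-s_M^2$. As $M\to\infty$ the right side tends to $0$, while $v_M$ has a limit in $(0,\infty]$ unless $|b|=1$ almost surely.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:limit}]
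The limit follows from Theorem \ref{thm:global} and the continuity of free convolution. Any $\nu\boxplus\sigma_t$ is the limiting measure of $B+\sqrt t\,W$, where $\mu_B\to\nu$ and $W$ is a GOE matrix with $\|W\|\to2$. Weyl's inequality then gives the claim on quantiles, for every $\nu$.

For the converse, suppose $\mu_H\to\nu$. Every subsequence has a further one along which $\mu_{\theta V}\boxplus\sigma_t\to\nu$ almost surely. By the quantile bound $\mu_{\theta V}$ is then tight, and each limit point $\nu_0$ satisfies $m_\nu(z)=m_{\nu_0}(z+tm_\nu(z))$. This prescribes $m_{\nu_0}$ on an open set, so $\nu$ determines $\nu_0$. As $\theta>0$, $\mu_V$ converges.
\end{proof}

\begin{rek}
The main theorem of \cite{BLMST} also asserts almost sure convergence when $b$ has an even density. For an arbitrary coupling of the matrices this needs more than $\Delta_N=o(N)$. Split the indices into $k=\lfloor\log\log N\rfloor$ nearly equal groups, and use one standard Gaussian for each unordered pair of groups, independently for each $N$. Then $\Delta_N=o(N)$ and $\mu_V\to\delta_0$. All the variables lie in $[-1/2,1/2]$ with probability at least $3^{-k^2}$, which is not summable. So $\langle H^2\rangle\le1/4$ infinitely often, which rules out almost sure convergence to $\sigma_1$ at $p=1/2$.
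\end{rek}

\section{Local Behavior of the Resolvent}\label{sec:descent}

\subsection{One Round of Signs}

Let $I$ be a bulk interval of $\nu$. We consider a deterministic $B$ and a size $t$ in one of two settings.
\begin{itemize}
\item[(A)] $t\to t_\infty>0$, $\mu_B\to\nu_0$, $\max_k(B^2)_{kk}\le2$, and $\nu=\nu_0\boxplus\sigma_{t_\infty}$.
\item[(B)] $t\to0$, and $B$ is $(\nu,I)$-regular down to $\eta_0$.
\end{itemize}

\begin{lem}\label{lem:hurwitz}
Let $z_N\in\C^+$ converge to $z_\infty\in\Omega$. In setting (B), assume also that $\eta_0=o(t+\im z_N)$. Then $m_{\mu_B\boxplus\sigma_t}(z_N)\to m_\nu(z_\infty)$.
\end{lem}

\begin{proof}
The functions $F_N(v)=v-m_B(z_N+tv)$ converge locally uniformly on $\C^+$. The limit is $v-m_{\nu_0}(z_\infty+t_\infty v)$ in (A), and $v-m_\nu(z_\infty)$ in (B). It is not identically zero, and it vanishes at $m_\nu(z_\infty)\in\C^+$. By Hurwitz's theorem $F_N$ has a zero tending to this point. By \eqref{eq:pastur}, its only zero is $m_{\mu_B\boxplus\sigma_t}(z_N)$.
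\end{proof}

\begin{thm}\label{thm:step}
Fix $\delta,\tau\in(0,1)$ and put $\gamma=\min(\delta,\tau)/100$. Let $X$ be a noise of size $t$ with a $\delta$-flat profile, and set
\[
\eta_*=\max(tN^{-\gamma},N^{-1+\tau}).
\]
Assume (A), or assume (B) with $\eta_0=o(t+\eta_*)$. Then for each compact $\mathcal D\subset\Omega$, with overwhelming probability, $B+X$ satisfies \eqref{eq:reg} at all $z\in\mathcal D$ with $\eta\ge\eta_*$, with deterministic $K$ and $o(1)$. In particular, $B+X$ is almost surely $(\nu,I)$-regular down to $\eta_*$.
\end{thm}

\begin{proof}
We may take $\mathcal D=I'+\ii[0,C]$, with $I'$ a compact interval and $C\ge1$. Let $\mathcal U\subset\C^+$ be a compact neighborhood of $m_\nu(\mathcal D)\cup\{\ii\}$. There is a $K_0$ such that
\begin{equation}\label{eq:input}
|(B-w)^{-1}_{kl}|\le K_0,\quad \im(B-w)^{-1}_{kk}\ge K_0^{-1}\qquad(w=z+tv,\ z\in\mathcal D,\ \eta\ge\eta_*,\ v\in\mathcal U).
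\end{equation}
In (B) this is regularity, since $\im w\ge c(t+\eta_*)$. In (A), $\im w$ is bounded below, which gives the upper bound. Jensen's inequality gives the lower bound, in the form $\im(B-w)^{-1}_{kk}\ge\im w/(2(B^2)_{kk}+2|w|^2)$.

Consider a sequence $z\in\mathcal D$ with $\eta\ge\eta_*$, and assume for now that the resolvent of $B+X$ satisfies
\begin{equation}\label{eq:apriori}
\Gamma(z)\prec N^\gamma .
\end{equation}

\emph{Step 1: the trace.} By Lemma \ref{lem:basic}(1) and \eqref{eq:input} with $v=\ii$, we have $\im(B-z)^{-1}_{kk}\le K_0(1+t/\eta)\le2K_0N^\gamma$. So Lemma \ref{lem:approx} applies with $\Phi=N^\gamma$, and the error in \eqref{eq:approx} is at most $N^{-17\gamma}$. The right side of \eqref{eq:RQ} is $\prec N^{8\gamma-\delta}$. Writing $q_k=Q_{kk}$, we conclude that
\begin{equation}\label{eq:gq}
|\xi|\le|g-q|_2\le N^{-2\gamma}.
\end{equation}
In particular $t|\xi|\le\eta/2$. By \eqref{eq:shift} and Lemma \ref{lem:hurwitz}, applied along convergent subsequences of $z$, we get $u=m_\nu(z)+o(1)$. By \eqref{eq:approx}, the same holds for $m_{B+X}(z)$ with overwhelming probability. Also $u\in\mathcal U$, so \eqref{eq:input} applies to $Q$.

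\emph{Step 2: the entries.} Although \eqref{eq:gq} is only a bound on average, it gives $|(S(g-q))_i|\le N^{o(1)}|g-q|_2=o(1)$ for every $i$. As the row sums of $S$ lie in $[1/2,2]$,
\[
|(Sg)_i|\le3K_0,\qquad \im(Sg)_i\ge(3K_0)^{-1}.
\]
Write $\asymp$ for equality up to constants depending only on $K_0$ and $\mathcal U$. Then
\[
\im(z+t(Sg)_i)\asymp\im(z+tu)\asymp\eta+t,
\]
so $\|R\|$ and $\|Q\|$ are $O(1/(\eta+t))$. The matrix $D=t\diag((S-J)g)$ has norm $O(t)$, and
\[
R=(1+RD)Q,\qquad Q=(1-QD)R .
\]
It follows that $\|Re_k\|^2\asymp\|Qe_k\|^2=\im Q_{kk}/\im(z+tu)\asymp1/(\eta+t)$. Therefore
\[
\im R_{kk}=\sum_i|R_{ik}|^2\im(z+t(Sg)_i)\asymp1,\qquad |R_{kl}-Q_{kl}|\le\|D\|\|Re_k\|\|Qe_l\|=O(1).
\]
By \eqref{eq:approx}, the bounds \eqref{eq:reg} hold for $B+X$ at $z$ with overwhelming probability. The constant $K$ does not depend on the sequence $z$.

\emph{Step 3: removing \eqref{eq:apriori}.} This bound is trivial for $\eta\ge N^{-\gamma}$. Suppose it holds for $\eta\ge N^{-n\gamma}$, where $N^{-n\gamma}\ge\eta_*$. Step 2 gives $\Gamma\prec1$ at height $N^{-n\gamma}$. The monotonicity of $\eta\Gamma$ then gives \eqref{eq:apriori} for $\eta\ge N^{-(n+1)\gamma}$. We reach $\eta_*$ after at most $1/\gamma$ steps.

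Finally, the resolvent is $N^2$-Lipschitz in $z$ for $\eta\ge1/N$. A union bound over a grid of mesh $N^{-3}$ makes the estimates simultaneous in $z$, and Borel--Cantelli gives the last assertion.
\end{proof}

\subsection{Iterating the Signs}

The entrywise product of independent sign matrices with means $\theta_1,\dots,\theta_n$ is a sign matrix with mean $\theta_1\cdots\theta_n$. Multiplying $V$ by any of them leaves $V\circ V$ unchanged. We also note that if $\theta\to1$ from below, then $\theta V$ inherits regularity from $V$, because $(\theta V-z)^{-1}=\theta^{-1}(V-z/\theta)^{-1}$.

\begin{thm}\label{thm:iterate}
Let $V$ be deterministic, with $V\circ V$ $\delta$-flat, and let $I$ be a bulk interval of $\nu$. Assume one of the following.
\begin{enumerate}
\item $p\to p_\infty<1$, $\mu_V\to\mu$, and $\nu=\mu_{p_\infty}$.
\item $p\to1$, $t\ge N^{-1+c}$ for some $c>0$, and $V$ is fully $(\nu,I)$-regular.
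\end{enumerate}
Then $V\circ\mathcal E$ is almost surely fully $(\nu,I)$-regular.
\end{thm}

\begin{proof}
Take $\tau>0$ so small that $N^{-1+2\tau}=o(t)$. Let $\gamma$ be as in Theorem \ref{thm:step} and let $n=\lceil2/\gamma\rceil+1$. For $2\le j\le n$ put
\[
t_j=\max\big(tN^{-(j-1)\gamma/2},\,N^{-1+2\tau}\big),\qquad\theta_j=\sqrt{1-t_j}.
\]
Set $\theta_1=\theta/(\theta_2\cdots\theta_n)$ and $t_1=1-\theta_1^2$. Since $t_2+\dots+t_n=o(t)$, we have $t_1=(1+o(1))t$ and $\theta_1\in[0,1]$.

We may thus realize $\mathcal E$ as $\mathcal E_1\circ\dots\circ\mathcal E_n$, with independent factors of means $\theta_j$. Put $V_0=V$ and $V_j=V_{j-1}\circ\mathcal E_j$. Given the earlier rounds, $V_j$ is $\theta_jV_{j-1}$ plus a noise of size $t_j$ and profile $V\circ V$.

Let $\eta_j=\max(t_jN^{-\gamma},N^{-1+\tau})$. By Theorem \ref{thm:step}, $V_1$ is almost surely regular down to $\eta_1$; we use setting (A) in case (1) and setting (B) in case (2). Our choices ensure that $\eta_{j-1}=o(t_j)$. So, conditioning on the earlier rounds and using setting (B), we find inductively that $V_j$ is almost surely regular down to $\eta_j$. As $\eta_n\le N^{-1+2\tau}$ and $\tau$ is arbitrarily small, the theorem follows.
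\end{proof}

\section{Limiting Local Statistics}\label{sec:stats}

Fix $E\in I$ and a real $f\in C_c^\infty(\R)$. For a real symmetric matrix $A$, put
\[
Y(A)=\Tr f(N(A-E)),\qquad F(A)=e^{\ii Y(A)}.
\]
The following comparison asks that the variances of two noises be close in operator norm. They need not be close entry by entry.

\begin{lem}\label{lem:compare}
Let $B$ be deterministic and fully $(\nu,I)$-regular, and let $0<\tau\le1/10$. Let $X^0,X^1$ be noises of sizes $t_0,t_1\le N^{-1+\tau}$ with $\delta$-flat profiles $S^0,S^1$. Put $T=t_1S^1-t_0S^0$. Then
\[
\E F(B+X^1)-\E F(B+X^0)\prec N^{1+2\tau}\|T\|+N^{-1/2+4\tau}.
\]
\end{lem}

\begin{proof}
Take the two noises independent, and set $A_s=B+\sqrt{1-s}\,X^0+\sqrt s\,X^1$. Then $A_s-B$ is a noise of size at most $\eta_*=N^{-1+\tau}$, whose profile is a convex combination of $S^0$ and $S^1$. Theorem \ref{thm:step} bounds the entries of its resolvent at $E+\ii\eta$, for $\eta_*\le\eta\le2$, by a constant. This holds with overwhelming probability, uniformly in $s$. By Lemma \ref{lem:basic}(2) it remains true after any one entry is changed by at most $2\omega$.

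Define $\Lambda(A)=1+\max_k(|A-E-\ii/N|^{-1})_{kk}$. For real $x$,
\[
\frac1{|x-\ii/N|}\le\frac{N^\tau}{|x-\ii\eta_*|}\le CN^\tau\Big(1+\sum_{n\ge0:\ 2^n\eta_*\le2}\im\frac1{x-\ii2^n\eta_*}\Big).
\]
Hence $\Lambda\prec N^\tau$ for $A_s$ and all these modifications. We always have $\Lambda\le N+1$.

Let $\widetilde f$ be a compactly supported almost analytic extension of $f$ with $|\bar\partial\widetilde f(\zeta)|\le Cy^4$, where $y=|\im\zeta|$. The Helffer--Sj\"ostrand formula reads
\begin{equation}\label{eq:hs}
Y(A)=\frac1\pi\int_\C\bar\partial\widetilde f(\zeta)\,\langle G\rangle\,d^2\zeta,\qquad G=(A-E-\zeta/N)^{-1}.
\end{equation}
On the support of $\widetilde f$, the spectral theorem gives
\begin{equation}\label{eq:abs}
|G|_{kk}\le C\Lambda/y,\qquad N^{-1}(|G|^2)_{kk}\le C\Lambda/y^2 ,
\end{equation}
where $|G|=(G^*G)^{1/2}$. By Cauchy--Schwarz the same bounds hold for all entries of $G$ and of $G^2/N$, respectively. Thus $|\partial_{ij}^r\langle G\rangle|\le C\Lambda^ry^{-r-1}$, and so $|\partial_{ij}^rF|\le C\Lambda^r$, for $r=1,2,3$.

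Differentiating in $s$ and applying Lemma \ref{lem:basic}(3) to each entry of each noise, we obtain
\begin{equation}\label{eq:interp}
\frac d{ds}\E F(A_s)-\frac12\sum_{i\le j}T_{ij}\,\E\,\partial_{ij}^2F(A_s)\ \prec\ N^2\cdot N^{-1+\tau}\omega^3\cdot N^{3\tau}\ \prec\ N^{-1/2+4\tau}.
\end{equation}
It remains to bound the sum. We have $\partial_{ij}^2F=F\cdot(\ii\,\partial_{ij}^2Y-(\partial_{ij}Y)^2)$, and for $i\ne j$,
\[
\partial_{ij}\langle G\rangle=-\frac2N(G^2)_{ij},\qquad
\partial_{ij}^2\langle G\rangle=\frac2N\big((G^2)_{ii}G_{jj}+(G^2)_{jj}G_{ii}+2(G^2)_{ij}G_{ij}\big).
\]
After inserting \eqref{eq:hs}, each term has the form $\phi_{ii}\psi_{jj}$ or $\phi_{ij}\psi_{ij}$. Here $\phi$ and $\psi$ are each $G$ or $G^2/N$, possibly at different points $\zeta$. For the first kind,
\[
\Big|\sum_{i,j}T_{ij}\phi_{ii}\psi_{jj}\Big|\le N\|T\|\max_i|\phi_{ii}|\max_j|\psi_{jj}| .
\]
For the second, let $v_a$ be a real orthonormal eigenbasis of $A$, and let $\phi_a,\psi_a$ be the corresponding eigenvalues of $\phi,\psi$. Then
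\[
\Big|\sum_{i,j}T_{ij}\phi_{ij}\psi_{ij}\Big|
=\Big|\sum_{a,a'}\phi_a\psi_{a'}(v_a\circ v_{a'})^{\mathsf T}T(v_a\circ v_{a'})\Big|
\le\|T\|\sum_i|\phi|_{ii}|\psi|_{ii}.
\]
Adding or removing the terms with $i=j$ costs no more, since $|T_{ii}|\le\|T\|$. Using \eqref{eq:abs} and integrating, we find
\[
\Big|\sum_{i\le j}T_{ij}\partial_{ij}^2F\Big|\le CN\|T\|\Lambda^2 .
\]
Now take expectations and integrate \eqref{eq:interp} over $s\in(0,1)$.
\end{proof}

Let $W$ be a GOE matrix with $\E W_{ij}^2=(1+\delta_{ij})/N$. We quote the following case of \cite[Theorem 2.2]{LSY}. It is stated there for diagonal $B$, which is no restriction by orthogonal invariance.

\begin{thm}[Landon--Sosoe--Yau]\label{thm:lsy}
Let $0<\tau\le1/10$ and $t=N^{-1+\tau}$. Let $B$ be deterministic with $\|B\|\le N^C$. Suppose $c\le\im m_B(x+\ii\eta)\le C$ whenever $|x-E|\le N^{-\tau}$ and $N^{-1+\tau/2}\le\eta\le10$. Rescale the eigenvalues of $B+\sqrt t\,W$ about $E$ by $N$ times the density of $\mu_B\boxplus\sigma_t$ at $E$. Then each correlation function, tested against a smooth compactly supported function, has the same limit as for the GOE.
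\end{thm}

As $\Sine$ is determined by its correlation functions, the rescaled process converges to it in distribution.

\begin{lem}\label{lem:sine}
Under the hypotheses of Theorem \ref{thm:iterate}, $\Xi_E(V\circ\mathcal E)$ converges to $\Sine$ for every $E\in I$.
\end{lem}

\begin{proof}
Choose $0<\tau\le\delta/10$ so that $t'=N^{-1+\tau}$ is $o(t)$. Factor $\mathcal E=\mathcal E''\circ\mathcal E'$, where $\mathcal E'$ has mean $\theta'=\sqrt{1-t'}$. The entries of $\mathcal E''$ have variance $(1+o(1))t$. By Theorem \ref{thm:iterate}, $B=\theta'(V\circ\mathcal E'')$ is almost surely fully regular. Condition on the matrices $\mathcal E''$. Then $V\circ\mathcal E=B+X^0$, where $X^0$ is a noise of size $t'$ and profile $V\circ V$.

Let $X^1_{ij}=\sqrt{t'}\,W_{ij}\mathbf 1_{|W_{ij}|\le N^{-1/2}\log N}$. This is a noise of size $t'$ with a $\delta$-flat profile, and it equals $\sqrt{t'}\,W$ with overwhelming probability. In Lemma \ref{lem:compare} we have $\|T\|\le2t'N^{-\delta}$, so
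\[
\E F(B+X^0)-\E F(B+\sqrt{t'}\,W)\prec N^{3\tau-\delta}+N^{-1/2+4\tau},
\]
and both exponents are negative.

Theorem \ref{thm:lsy} applies to $B$ by regularity. By Lemma \ref{lem:hurwitz}, with $z_N$ approaching $E$ sufficiently fast, the density of $\mu_B\boxplus\sigma_{t'}$ at $E$ tends to $\rho(E)$. So $\Xi_E(B+\sqrt{t'}\,W)$ converges to $\Sine$. Since $f$ was arbitrary, so does $\Xi_E(B+X^0)$. Dominated convergence removes the conditioning.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:local}]
By Lemma \ref{lem:flat}, almost every realization of the sequence $V$ falls under case (1) of Theorem \ref{thm:iterate}, with $\nu=\mu_p$. Lemma \ref{lem:sine} gives (3), and $H$ is almost surely fully regular. A unit eigenvector $v$ with eigenvalue $\lambda$ satisfies $|v_k|^2\le\eta\im(H-\lambda-\ii\eta)^{-1}_{kk}$. Taking $\eta=N^{-1+\eps}$ gives (2).

For (1), it suffices to treat a sequence of intervals with endpoints $x_N$ and $x_N+h_N$, where $x_N\to x$ and $h_N$ converges. If $\lim h_N>0$, we use the almost sure weak convergence of $\mu_H$. Otherwise consider the measures $h_N^{-1}\mu_H(x_N+h_N\,\cdot\,)$. Their Poisson integrals at $\zeta\in\C^+$ are $\pi^{-1}\im m_H(x_N+h_N\zeta)$, which tend to $\rho(x)$ by regularity. So these measures converge vaguely to $\rho(x)$ times Lebesgue measure. Evaluating on the unit interval gives (1).
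\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:threshold}]
Condition on the sequence $V$, and note that $2(1-p)\le t\le4(1-p)$. Part (1) follows from Lemmas \ref{lem:flat} and \ref{lem:sine}.

For (2), apply Lemma \ref{lem:compare} with $B=\theta V$, with $X^0$ from \eqref{eq:split}, with $X^1=0$, and with $\tau=\min(c,1)/10$. Since $\|T\|\le2t$, we get $\E e^{\ii(Y(H)-Y(\theta V))}\to1$. This holds for every real multiple of $f$, so $Y(H)-Y(\theta V)\to0$ in probability. By regularity, only $O(N^{c/2})$ eigenvalues of $V$ lie within $O(1/N)$ of $E$. Multiplication by $\theta$ moves each by $O(t)$. Hence $Y(\theta V)-Y(V)=O(N^{c/2}\cdot Nt)\to0$.
\end{proof}

\begin{rek}
Theorem \ref{thm:local} fails if the bound in \eqref{P} is weakened to $\Delta_N=o(N)$. Let $b$ be uniform on $\{0,\pm\sqrt{3/2}\}$ and let $n=\lfloor\sqrt N\rfloor$. Fill the upper left $n\times n$ block with one variable. Fill the rest of each of the first $n$ rows evenly with $\lfloor\log\log N\rfloor$ variables of its own, and use independent entries in the lower right block. Then $\Delta_N=o(N)$ and $\mu=\mu_p=\sigma_1$. With probability at least $1/3-o(1)$ some row vanishes, so $\Xi_0(H)$ has a point at the origin and cannot converge to $\Sine$.
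\end{rek}

\section{Concluding Remarks and Future Work}

The pattern enters our arguments only through the unsigned spectrum and the matrix $V\circ V$. Closeness of the truncated $V\circ V$ to $J$ gives the free convolution, and closeness at a polynomial rate gives the local statistics. This is why Theorem \ref{thm:local} needs no local information about the unsigned ensemble.

Theorem \ref{thm:threshold} does need such information. We have not verified its hypothesis for ordinary Toeplitz or Hankel matrices, so for them our unconditional local results are restricted to fixed $p<1$. We also do not treat energies where the density vanishes, or the window $1-p=N^{-1+o(1)}$. For Gaussian circulant matrices it would be interesting to describe the limit when $N(1-p)$ converges to a positive constant.

\appendix

\section{Circulant and palindromic Toeplitz matrices}\label{app}

We prove Corollary \ref{cor:circ}. Let $m$ be the Stieltjes transform of the standard Gaussian, for which $\R$ is a bulk interval. Both ensembles satisfy \eqref{P}. By Theorem \ref{thm:threshold}, we need only prove full regularity and examine the unsigned local process.

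For the symmetric circulant matrix, $a_{ij}=c_{i-j\bmod N}$, where $c_j=c_{N-j}=b_j$ for $0\le j\le N/2$. The eigenvalues of $V$ are
\[
\lambda_r=\lambda_{N-r}=N^{-1/2}\sum_{j=0}^{N-1}c_j\cos(2\pi jr/N),
\]
and
\begin{equation}\label{eq:circ}
(V-z)^{-1}_{kl}=\frac2N\sum_{1\le r<N/2}\frac{\cos(2\pi r(k-l)/N)}{\lambda_r-z}+O\Big(\frac1{N\eta}\Big).
\end{equation}
Multiply $b_0$, and $b_{N/2}$ if $N$ is even, by $\sqrt2$. By orthogonality of the cosines, the resulting eigenvalues $\lambda_r'$, $1\le r<N/2$, are independent standard Gaussians. The difference $\lambda_r-\lambda_r'$ depends only on the parity of $r$, and tends to $0$ almost surely.

Since $\E|\lambda_r'-z|^{-2}\le C/\eta$, the scalar case of \eqref{eq:bern} gives, for the sum over either parity class,
\[
\frac2N\sum_r\cos(2\pi r(k-l)/N)\Big(\frac1{\lambda_r'-z}-m(z)\Big)\prec(N\eta)^{-1/2}.
\]
A grid argument makes this simultaneous over bounded $z$ with $\eta\ge N^{-1+\eps}$. We may therefore shift $z$ by $\lambda_r-\lambda_r'$ in each class. By \eqref{eq:circ} and the continuity of $m$, almost surely
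\begin{equation}\label{eq:circlaw}
(V-z)^{-1}_{kl}=m(z)\delta_{kl}+o(1)
\end{equation}
uniformly in $k$, $l$ and such $z$. Thus $V$ is fully regular.

Any fixed number $s$ of the $\lambda_r$, $1\le r<N/2$, are jointly Gaussian with covariance matrix $\mathrm{Id}+O(1/N)$, uniformly in the choice of indices. So the $s$-point correlation function of the points $N\rho(E)(\lambda_r-E)$ converges locally uniformly to $2^{-s}$, and these points converge to a Poisson process of intensity $1/2$. Each is a double eigenvalue. The one or two remaining eigenvalues lie within $O(1/N)$ of $E$ with probability $O(1/N)$. This proves part (1).

For the singly palindromic Toeplitz matrix, $a_{ij}=b_{\min(|i-j|,\,N-1-|i-j|)}$. Its leading block of size $N-1$ is symmetric circulant, and its last row and column repeat the first. Hence $V=ZCZ^{\mathsf T}$, where $C$ is that block of $V$ and $Z$ is the identity of size $N-1$ with the row $e_1^{\mathsf T}$ appended. The arguments above apply to $C$, as the change of normalization is a factor $1+O(1/N)$.

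Put $P=(Z^{\mathsf T}Z)^{-1}=\mathrm{Id}-\frac12e_1e_1^{\mathsf T}$ and $w=(e_1-e_N)/\sqrt2$. Then
\[
(V-z)^{-1}=ZP\Big(C-z+\frac z2e_1e_1^{\mathsf T}\Big)^{-1}PZ^{\mathsf T}-\frac1z\,ww^{\mathsf T}.
\]
Every Stieltjes transform of a probability measure satisfies $\im(1/m)\le-\eta$, so
\[
\im(1/m+z/2)\le\tfrac12\im(1/m)<0 .
\]
Therefore $\widetilde m=(1/m+z/2)^{-1}$ is continuous on the closed upper half-plane, with positive imaginary part. By \eqref{eq:circlaw} and the rank-one resolvent formula, the middle inverse above is entrywise $\diag(\widetilde m,m,\dots,m)+o(1)$. So \eqref{eq:circlaw} holds for $V$ except at the four corners. The two diagonal corners are $\widetilde m/4-1/(2z)+o(1)$, and the other two are $\widetilde m/4+1/(2z)+o(1)$. Thus $V$ is fully regular on $(0,\infty)$ and on $(-\infty,0)$.

Finally, by interlacing, the numbers of eigenvalues of $V$ and $C$ in any interval differ by at most $2$. In any limit of $\Xi_E(V)$, the number of points in an interval of length $x$ therefore has variance of order $x$ as $x\to\infty$. For $\Sine$ this variance is $O(\log x)$. This proves part (2).

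\end{document}
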